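# Refined Ritz Vectors Can Converge with Half the Order of Ritz Vectors for Quadratic Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a quadratic eigenvalue problem (QEP) with a Hermitian positive definite leading coefficient be projected onto an $m$-dimensional subspace at a small angle $\theta$ from the eigenvector of a simple eigenvalue. Huang, Jia and Lin bounded the errors of the nearest Ritz value and its refined Ritz vector by $O(\theta^{1/(2m)})$, and showed that the Ritz vector may not converge. We prove that their exponent is sharp and that the ranking of the two vectors can be reversed. For every $m\ge2$ there is a QEP of size $m+1$ whose Ritz vector has error $O(\theta^{1/m})$ on all $m$-dimensional subspaces, while the error of its refined Ritz vector attains $\theta^{1/(2m)}$. An explicit QEP of any size $n\ge3$ has the worst-case errors $\theta^{1/2}$ and $\theta^{1/4}$ for all $2\le m<n$. For a fixed QEP, refinement never loses more than a square root, and we determine exactly the eigenpairs for which this loss occurs. They are non-generic and require non-Hermitian coefficients. We also give well-conditioned QEPs of growing size for which the Ritz vector has an exponentially small error and the refined Ritz vector is orthogonal to the eigenvector.

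## 1 Introduction

We study projection methods for the quadratic eigenvalue problem (QEP)
$$
\mathcal Q(\lambda)x\equiv(\lambda^2M+\lambda D+K)x=0, \tag{1.1}
$$
where $M,D,K\in\mathbb C^{n\times n}$ and $M=M^H>0$. Applications and algorithms are surveyed in [14]. Throughout, $\lambda$ is a fixed simple eigenvalue and $x$ is a unit eigenvector for it.

Let $Q$ be an orthonormal basis of an $m$-dimensional subspace $\mathcal S$, where $2\le m\le n-1$. The Rayleigh–Ritz method solves
$$
Q^H\mathcal Q(\mu)Q\hat x=0,\qquad \|\hat x\|=1,
$$
and returns the Ritz values $\mu$ and Ritz vectors $\tilde x=Q\hat x$. A refined Ritz vector for $\mu$ is
$$
\tilde z\in\arg\min\{\|\mathcal Q(\mu)z\|:\ z\in\mathcal S,\ \|z\|=1\}.
$$
Refined vectors are due to Jia [6]. They were carried over to polynomial problems in [3] and are used in second-order Arnoldi methods [1, 9]. Unless stated otherwise, $\mu$ denotes a Ritz value nearest to $\lambda$. We write
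$$
\theta=\angle(x,\mathcal S),\quad \varepsilon=\sin\theta,\quad \delta=\mu-\lambda,\quad
\phi=\sin\angle(x,\tilde x),\quad \psi=\sin\angle(x,\tilde z).
$$

Huang, Jia and Lin [5] extended the linear theory of Jia and Stewart [8] to (1.1). Their bounds give
$$
|\delta|=O(\varepsilon^{1/(2m)}),\qquad \psi=O(\varepsilon+|\delta|). \tag{1.2}
$$
Their bound for $\phi$ needs a separation condition on the projected problem, and they give an example in which the Ritz vector fails. Jia and Zheng [10] treat analytic nonlinear problems and conclude from residual comparisons that the refined vector is generally the more accurate one. The recent theory for invariant pairs [7] also imposes a uniform condition on the projected problems. Shao [13] exhibits a linear problem with a Ritz value error of order $\varepsilon^{1/m}$. He also gives an indefinite pencil on which both extractions fail, and proposes a randomized replacement.

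For the standard linear problem, refinement costs at most a constant factor. There $\mu$ is the Rayleigh quotient of $\tilde x$, so $|\delta|=O(\phi)$ and hence $\psi=O(\phi)$. For the QEP, Hochstenbach and van der Vorst [4] observed that the scalar equation $\tilde x^H\mathcal Q(\mu)\tilde x=0$ determines $\mu$ poorly when its discriminant is small. This is the starting point of our constructions. The main work is to control the Ritz vector on *every* subspace while the refined vector is poor on some of them.

We say that an error has *worst-case order* $\alpha$ if it is $O(\varepsilon^\alpha)$ uniformly over all $m$-dimensional subspaces, and is at least a positive multiple of $\varepsilon^\alpha$ along some family with $0<\varepsilon\to0$. Our results are as follows.

- For each $m\ge2$ there is a QEP with $n=m+1$ for which $\phi$ has worst-case order $1/m$, while $|\delta|$ and $\psi$ have worst-case order $1/(2m)$ (Theorem 4.2). For each $n\ge3$, one explicit QEP gives the orders $1/2$ and $1/4$ for all $2\le m<n$ (Theorem 4.1).
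- The factor two between these orders is the largest possible, because $\psi=O(\sqrt\phi)$ for every fixed QEP (1.1). The square root is attained if $x^H\mathcal Q'(\lambda)x=0$ and $\mathcal Q'(\lambda)x$ is not an eigenvector of $\mathcal Q(\lambda)^H$. In all other cases $\psi=O(\phi)$ (Theorem 3.1).
- If the QEP varies with $m$, we can have $\phi=\varepsilon<9^{-m}$ and $\psi=1$ on a second-order Krylov subspace, with norms and conditioning bounded independently of $m$ (Theorem 4.3).

To our knowledge, it has not been shown before that refinement can lower the order of convergence. On the way we obtain a necessary and sufficient condition on the original QEP for its Ritz vector to converge on all subspaces (Theorem 2.1).

Section 2 estimates the errors of Ritz values and Ritz vectors. Section 3 treats refined Ritz vectors and compares the two. Section 4 contains the constructions, and Section 5 concludes.

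All norms are Euclidean or spectral, $e_j$ is the $j$th coordinate vector, and $\operatorname{adj}$ is the adjugate. We write $f\lesssim g$ if $f\le Cg$ for all sufficiently small $\varepsilon$, and $f\asymp g$ if also $g\lesssim f$. The constant and the threshold may depend on the QEP, on $m$, and on a family of subspaces when one is specified. They do not depend on the individual subspace or on how ties among $\mu,\tilde x,\tilde z$ are resolved.

## 2 Accuracy of Ritz values and Ritz vectors

Write
$$
\mathcal Q(\lambda+s)=T+sB+s^2M,\qquad c=Bx,
$$
so that $T=\mathcal Q(\lambda)$ and $B=\mathcal Q'(\lambda)$. Simplicity of $\lambda$ is equivalent to
$$
\ker T=\operatorname{span}\{x\},\qquad \operatorname{range}T\oplus\operatorname{span}\{c\}=\mathbb C^n. \tag{2.1}
$$

Let $\varepsilon<1$. Let $q$ be the normalized orthogonal projection of $x$ onto $\mathcal S$, and let $U$ be an orthonormal basis of $\mathcal S\cap x^\perp$. We use the orthonormal matrices
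$$
Q=[q,\ U],\qquad Q_0=[x,\ U],\qquad \|Q-Q_0\|\le\sqrt2\,\varepsilon. \tag{2.2}
$$
Thus $\mathcal S_0=\operatorname{span}\{Q_0\}$ is a nearby subspace that contains $x$. With it we associate
$$
\eta=\|Q_0^Hc\|,\qquad \rho=\|Q_0^HT^Hc\|=\|U^HT^Hc\|,\qquad \sigma=\sigma_{\min}(Q_0^HTU),
$$
and the polynomial
$$
p_0(s)=\det\big(Q_0^H\mathcal Q(\lambda+s)Q_0\big)=\sum_{j=1}^{2m}a_js^j .
$$
These quantities depend only on $\mathcal S_0$, and they do so continuously. The constant term of $p_0$ vanishes because $Tx=0$.

We first sharpen the eigenvalue bound in (1.2).

**Lemma 2.1.** *We have $|\delta|\lesssim\varepsilon^{1/(2m)}$ and*
$$
|a_j|\,|\delta|^j\lesssim\varepsilon,\qquad j=1,\dots,2m .
$$

*Proof.* Let $p(s)=\det(Q^H\mathcal Q(\lambda+s)Q)=\sum_{j=0}^{2m}b_js^j$. By (2.2), $|b_0|\lesssim\varepsilon$ and $|b_j-a_j|\lesssim\varepsilon$. We may assume $\delta\neq0$. Then $p(s)=b_0\prod_{i=1}^{2m}(1-s/s_i)$ with $|s_i|\ge|\delta|$, so
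$$
|b_j|\,|\delta|^j\le\binom{2m}{j}|b_0|\lesssim\varepsilon .
$$
Since $b_{2m}=\det(Q^HMQ)\ge\|M^{-1}\|^{-m}$, the case $j=2m$ gives the first assertion. In particular $\delta$ is bounded, so $b_j$ can be replaced by $a_j$. ∎

The next lemma shows that $\delta$ enters the Ritz vector to first order only through the factor $\eta$.

**Lemma 2.2.** *On all subspaces,*
$$
\phi\gtrsim\varepsilon+\eta|\delta|+|\delta|^2 .
$$
*The reverse estimate holds on any collection of subspaces on which $\sigma$ is bounded away from zero.*

*Proof.* Clearly $\phi\ge\varepsilon$. Choose the phase of $\tilde x$ so that $\|\tilde x-x\|\le\sqrt2\,\phi$. From $Q^H\mathcal Q(\mu)\tilde x=0$ and (2.2) we obtain
$$
\|\delta\,Q_0^Hc+\delta^2Q_0^HMx\|=\|Q_0^H\mathcal Q(\mu)x\|\lesssim\phi . \tag{2.3}
$$
The first entry of this vector is $\delta(x^Hc+\delta\,x^HMx)$. For small $\delta$ its modulus is at least $|\delta|^2x^HMx$, whether or not $x^Hc$ vanishes. Hence $|\delta|^2\lesssim\phi$, and (2.3) then gives $\eta|\delta|\lesssim\phi$.

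For the reverse estimate write $\tilde x=\xi q+Uh$. The Galerkin condition and (2.2) give
$$
Q_0^HTUh=-\xi\,Q_0^H(\delta c+\delta^2Mx)+O(\varepsilon+|\delta|\,\|h\|).
$$
The left side has norm at least $\sigma\|h\|$. Since $\delta\to0$, the term $|\delta|\,\|h\|$ can be absorbed, and $\|h\|\lesssim\varepsilon+\eta|\delta|+|\delta|^2$. Finally, $\phi\le\varepsilon+\|h\|$. ∎

For lower bounds we fix $\mathcal S_0\ni x$ and a unit vector $a\perp\mathcal S_0$, and use the family
$$
\mathcal S_\theta=\operatorname{span}\{[x\cos\theta+a\sin\theta,\ U]\},\qquad \theta\downarrow0. \tag{2.4}
$$
Its angle with $x$ is $\theta$, and the subspace associated with it by (2.2) is $\mathcal S_0$. The classical $k$th-root splitting of a Jordan block (see [12]) can be realized within such a family.

**Lemma 2.3.** *Suppose that $\sigma>0$ for $\mathcal S_0$, and that zero is a root of $p_0$ of multiplicity $k\ge2$. Then $a$ can be chosen so that $|\delta|\asymp\varepsilon^{1/k}$ along (2.4).*

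*Proof.* The matrix $\widehat T=Q_0^HTQ_0$ has rank $m-1$ and null vector $e_1$. Hence $\operatorname{adj}\widehat T=e_1y^H$ with $y\ne0$ and $y^H\widehat T=0$. Jacobi's formula gives $y^HQ_0^Hc=a_1=0$. By (2.1), the nonzero vector $Q_0y$ cannot also be orthogonal to $\operatorname{range}T$. We may therefore put
$$
a=T^HQ_0y/\|T^HQ_0y\|,
$$
and $y^H\widehat T=0$ shows that $a\perp\mathcal S_0$.

Now $Q=Q_0+\varepsilon ae_1^T+O(\varepsilon^2)$. Jacobi's formula and $Tx=0$ yield
$$
b_0=\varepsilon\,y^HQ_0^HTa+O(\varepsilon^2)=\varepsilon\|T^HQ_0y\|+O(\varepsilon^2).
$$
From $0=p(\delta)=b_0+O(\varepsilon|\delta|)+O(|\delta|^k)$ we get $|\delta|^k\gtrsim\varepsilon$. Lemma 2.1 with $j=k$ gives the opposite estimate. ∎

The separation condition of [5] can now be replaced by a condition that does not involve the subspace. Define
$$
\gamma=\min_{u\perp x,\ \|u\|=1}\big(|x^HTu|^2+|u^HTu|^2\big)^{1/2}.
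$$

**Theorem 2.1.** *If $\gamma>0$, then on all $m$-dimensional subspaces*
$$
\phi\asymp\varepsilon+\eta|\delta|+|\delta|^2, \tag{2.5}
$$
*so the Ritz vector converges whenever $\varepsilon\to0$. If $\gamma=0$ and $3\le m\le n-1$, there is a family (2.4) along which $\phi$ stays bounded away from zero.*

*Proof.* For a unit vector $u\in\operatorname{span}\{U\}$, the vectors $x$ and $u$ are orthonormal and lie in $\mathcal S_0$. Hence $\|Q_0^HTu\|\ge\gamma$. Thus $\sigma\ge\gamma$, and Lemma 2.2 proves (2.5).

Let $\gamma=0$, and let $u$ attain the minimum. Let $y\neq0$ satisfy $y^HT=0$. The vectors $x,u,y$ are all orthogonal to $Tu\ne0$, so we can choose an $m$-dimensional $\mathcal S_0$ with
$$
\{x,u,y\}\subset\mathcal S_0\subset(Tu)^\perp .
$$
Then $\widehat T=Q_0^HTQ_0$ has rank at most $m-2$. The vector $Q_0^Hy$ is a left null vector of $\widehat T$, and $y^Hc\ne0$. Therefore $Q_0^Hc\notin\operatorname{range}\widehat T$. By (2.1),
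$$
\operatorname{range}\widehat T+Q_0^HT\mathcal S_0^\perp+\operatorname{span}\{Q_0^Hc\}=\mathbb C^m .
$$
So there is a unit vector $a\perp\mathcal S_0$ for which $Q_0^HTa$ and $Q_0^Hc$ are linearly independent modulo $\operatorname{range}\widehat T$.

Suppose that $\phi\to0$ along a sequence in (2.4). Put $\tau=\tan\theta$ and scale the Ritz vector to the form $x+\tau a+Uh$, so that $h\to0$. Testing its residual against $[x+\tau a,\ U]$ gives
$$
Q_0^HTUh+\tau\,Q_0^HTa+\delta\,Q_0^Hc=o(\tau+|\delta|).
$$
Modulo $\operatorname{range}\widehat T$ this implies $\tau+|\delta|=o(\tau+|\delta|)$, a contradiction. ∎

If $\gamma=0$ and $m=2$, then $u$ itself is a Ritz vector for $\lambda$ from $\operatorname{span}\{x,u\}$, although $\varepsilon=0$. The example in [5] is of this kind, with $u=[8,-3,0]^T/\sqrt{73}$.

## 3 Accuracy of refined Ritz vectors

For the refined vector, the role of $\eta$ is played by $\rho$.

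**Lemma 3.1.** *On all subspaces,*
$$
\psi\lesssim\varepsilon+\rho|\delta|+|\delta|^2,\qquad \rho|\delta|\lesssim\psi+|\delta|^2 .
$$
*Along a family of subspaces, these estimates also hold with $\mu$ replaced by any other Ritz value that tends to $\lambda$.*

*Proof.* Partition $R=\mathcal Q(\mu)Q=[R_1,\ R_2]$ as in (2.2). Then
$$
R_1=\delta c+O(\varepsilon+|\delta|^2),\qquad R_2=TU+O(|\delta|).
$$
The smallest singular value $\nu$ of $R$ is at most $\|R_1\|$, so it tends to zero. Write $\tilde z=\xi q+Uh$. The coefficient vector of $\tilde z$ is an eigenvector of $R^HR$ for $\nu^2$. The second block row of this relation reads
$$
(R_2^HR_2-\nu^2I)h=-\xi R_2^HR_1=-\xi\delta\,U^HT^Hc+O(\varepsilon+|\delta|^2). \tag{3.1}
$$
Since $T$ is injective on $x^\perp$, the matrix on the left and its inverse are uniformly bounded. Hence $h\to0$ and $|\xi|\to1$. Both estimates now follow from (3.1) and
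$$
\max\{\varepsilon,\|h\|\}\le\psi\le\varepsilon+\|h\| .
$$
The only property of $\mu$ used here is $\delta\to0$. ∎

The two vectors therefore behave differently when $\eta=0$ and $\rho>0$.

**Lemma 3.2.** *Suppose that $\eta=0$, $\rho>0$ and $\sigma>0$ for $\mathcal S_0$. Let $k$ be the multiplicity of zero as a root of $p_0$. Then $k\ge2$, and there is a family (2.4) along which*
$$
|\delta|\asymp\psi\asymp\varepsilon^{1/k},\qquad \phi\asymp\varepsilon^{2/k}.
$$

*Proof.* The first column of $Q_0^H\mathcal Q(\lambda+s)Q_0$ is $s^2Q_0^HMx$, so $k\ge2$. Take the family from Lemma 2.3. Along it, Lemma 2.2 gives $\phi\asymp\varepsilon+|\delta|^2\asymp\varepsilon^{2/k}$, and Lemma 3.1 gives $\psi\asymp|\delta|$. ∎

**Theorem 3.1.** *Fix a QEP (1.1), a simple eigenpair, and $2\le m\le n-1$.*

1. *On all subspaces, $\psi\lesssim\sqrt\phi$.*
2. *If $x^Hc\ne0$ or $T^Hc\in\operatorname{span}\{c\}$, then $\psi\lesssim\phi$ on all subspaces.*
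3. *Otherwise there is a family (2.4) along which $\phi\to0$ and $\psi\asymp\sqrt\phi$. If $m\le n-2$, it can be chosen so that*
$$
\phi\asymp\varepsilon,\qquad \psi\asymp\sqrt\varepsilon .
$$

*Proof.* Lemmas 2.2 and 3.1 give $\phi\gtrsim\varepsilon+|\delta|^2$ and $\psi\lesssim\varepsilon+|\delta|$, which proves part 1.

By the same lemmas, part 2 follows once $\rho\lesssim\eta$. If $x^Hc\neq0$, this holds because $\eta\ge|x^Hc|$ and $\rho$ is bounded. If $T^Hc=\alpha c$, then $\rho=|\alpha|\eta$.

In part 3 we have $x\perp c$. Let $V$ be an orthonormal basis of $\{x,c\}^\perp$. The vector $T^Hc$ is orthogonal to $x$ and is not a multiple of $c$, so $V^HT^Hc\ne0$. Moreover, $[x,V]^HTV$ has full column rank. Indeed, a null vector $h$ satisfies $TVh\in\operatorname{span}\{c\}$, which forces $h=0$ by (2.1). For $m=n-1$, Lemma 3.2 therefore applies with $U=V$.

Now let $m\le n-2$. The square matrix $[x,V]^H[Mx,\ TV]$ has rank at least $n-2$. Hence the Schur complement
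$$
F=V^HTV-\frac{V^HMx\;x^HTV}{x^HMx}
$$
has rank at least $n-3\ge m-1$. The polynomial $\det(Y^TFX)$ in $X,Y\in\mathbb C^{(n-2)\times(m-1)}$ is thus nonzero, and so is its restriction to $Y=\overline X$. Consequently the conditions
$$
\det(X^HFX)\ne0,\qquad X^HV^HT^Hc\ne0
$$
both hold on a dense open set of matrices $X$. Choose such an $X$, orthonormalize it, and put $U=VX$. Then $\eta=0$, $\rho>0$, and
$$
a_2=\det[Q_0^HMx,\ Q_0^HTU]=(x^HMx)\det(X^HFX)\ne0 .
$$
This implies $\sigma>0$ and $k=2$, and Lemma 3.2 completes the proof. ∎

The condition $x^Hc=0$ says that $\lambda$ is a double root of the scalar quadratic $x^H\mathcal Q(\cdot)x$. This is impossible when $M,D,K$ are Hermitian. In that case a nonreal $\lambda$ has the distinct companion root $\bar\lambda$, while for real $\lambda$ the vector $x$ is a left eigenvector and (2.1) gives $x^Hc\ne0$. On the other hand, $x^Hc=0$ holds automatically for a simple zero eigenvalue of a real QEP with $D=-D^T$.

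## 4 QEPs for which refinement loses accuracy

Theorem 3.1 compares the two vectors on the same subspace. It leaves open whether the refined vector always has at least as good a worst-case guarantee, since the Ritz vector might be poor on other subspaces. We now show that it need not. In this section $M=I$, and $\lambda\in\mathbb C$ can be prescribed arbitrarily.

**Theorem 4.1.** *Let $n\ge3$ and*
$$
\mathcal Q(\lambda+s)=\begin{bmatrix}s^2&1&0\\0&s^2&1\\s&1&s^2+1\end{bmatrix}\oplus(s^2+1)I_{n-3}. \tag{4.1}
$$
*Then $\lambda$ is simple. For every $2\le m\le n-1$, the error $\phi$ has worst-case order $1/2$, while $|\delta|$ and $\psi$ have worst-case order $1/4$.*

*Proof.* Here $x=e_1$ and $c=e_3$. The leading block has determinant $s(s^5+s^3-s+1)$, so $\lambda$ is simple. If $u\perp x$ and $x^HTu=0$, then $u_1=u_2=0$ and $u^HTu=\|u\|^2$. Hence $\gamma>0$.

Consider any $\mathcal S_0\ni x$. Put $f=U^He_2$, $t=U^He_3$ and
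$$
A=U^HTU=I-ff^H+ft^H+tf^H .
$$
Then $\eta=\|t\|$ and
$$
p_0(s)=s^2\det(s^2I+A)-s\,f^H\operatorname{adj}(s^2I+A)\,t .
$$
Thus $a_1=-f^H\operatorname{adj}(A)t$ and $a_2=\det A$. With $G=[f,t]^H[f,t]$, the determinant formulas for low-rank updates give
$$
\begin{aligned}
a_2+2a_1&=\det(A-2tf^H)=\det\left(I_2+\begin{bmatrix}-1&1\\-1&0\end{bmatrix}G\right)\\
&=1-\|f\|^2+\det G+(t^Hf-f^Ht).
\end{aligned}
$$
The last term is purely imaginary. Since $G$ is a principal submatrix of the projector $UU^H$, we have $G\le I_2$, and hence
$$
\operatorname{Re}(a_2+2a_1)=\det(I_2-G)+\|t\|^2\ge\eta^2 . \tag{4.2}
$$

If $a_1=a_2=0$, then $t=0$ by (4.2), and
$$
p_0(s)=s^2(s^2+1-\|f\|^2)(s^2+1)^{m-2}.
$$
In that case $\|f\|=1$ and $a_4=1$. So $a_1,\dots,a_4$ never vanish together. The subspaces $\mathcal S_0$ form a compact set, and therefore $\max_{j\le4}|a_j|$ is bounded away from zero.

Lemma 2.1 now gives $|\delta|^4\lesssim\varepsilon$. Together with (4.2) it also gives $\eta^2|\delta|^2\lesssim\varepsilon$. By (2.5) and Lemma 3.1, $\phi\lesssim\varepsilon^{1/2}$ and $\psi\lesssim\varepsilon^{1/4}$ on all subspaces.

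For the lower bounds, let $U$ consist of $e_2$ and $m-2$ of the vectors $e_4,\dots,e_n$. Then $\eta=0$, $\rho=1$ and $p_0(s)=s^4(s^2+1)^{m-2}$. Lemma 3.2 applies with $k=4$. ∎

**Example 4.1.** Take $n=3$ in (4.1), and the basis $[e_1+\tau e_3,\ e_2]$ with $\tau=\tan\theta$. The projected pencil is
$$
\begin{bmatrix}(1+\tau^2)s^2+\tau s+\tau^2&1+\tau\\ \tau&s^2\end{bmatrix},
$$
so all four Ritz values satisfy $\delta^4\sim\tau$. The Ritz vector is proportional to $e_1+\tau e_3-(\tau/\delta^2)e_2$. By (3.1), the refined vector is $e_1-(\delta/2)e_2+O(|\delta|^2)$ up to a phase. Hence
$$
\phi\sim\varepsilon^{1/2},\qquad \psi\sim\tfrac12\varepsilon^{1/4}.
$$
At $\varepsilon=10^{-12}$ these leading terms are $10^{-6}$ and $5\times10^{-4}$. The two residual norms are asymptotic to $|\delta|$ and $|\delta|/\sqrt2$. Refinement thus reduces the residual by a factor of about $\sqrt2$ and increases the error by a factor of about $500$.

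We next reach the exponent $1/(2m)$ of (1.2). Fix $m\ge2$, and put $d=m-1$ and $n=m+1$. Let $N$ be the $d\times d$ matrix with ones on the subdiagonal and zeros elsewhere. Define
$$
H(s)=(sI-N)(sI-N^T),\qquad
C(s)=\begin{bmatrix}H(s)&e_1\\ e_1^T&s^2+1\end{bmatrix}.
$$
Then $\det H(s)=s^{2d}$ and $H(0)=\operatorname{diag}(0,1,\dots,1)$. For $w=(w_0,w_1)\in\mathbb C^m\times\mathbb C^m$, set
$$
\mathcal Q(\lambda+s)=\begin{bmatrix}s^2&(w_0+sw_1)^T\\ s\,e_m&C(s)\end{bmatrix}. \tag{4.3}
$$
For every $w$, the vectors $x$ and $c$ are the first and last coordinate vectors of $\mathbb C^{m+1}$.

We need a substitute for (4.2). We obtain it by regarding $w$ as a feedback gain and using the controllability decomposition of linear systems theory [11].

**Lemma 4.1.** *There is a neighborhood $\Omega$ of $(e_1,0)$ such that, for almost every $w\in\Omega$, the eigenvalue $\lambda$ of (4.3) is simple, $\gamma>0$, and for some $\kappa>0$*
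$$
\max_{1\le j\le m}|a_j|\ge\kappa\,\eta \tag{4.4}
$$
*on all $m$-dimensional subspaces containing $x$.*

*Proof.* At $w=(e_1,0)$, for $u\in\mathbb C^m$,
$$
T\begin{bmatrix}0\\u\end{bmatrix}=[u_1,\ u_m,\ u_2,\dots,u_d,\ u_1+u_m]^T .
$$
This proves (2.1). If $u_1=0$, then $u^HC(0)u=\|u\|^2$, so $\gamma>0$. Both properties persist on a neighborhood $\Omega$.

Identify $x^\perp$ with $\mathbb C^m$. The subspaces $\mathcal S_0$ correspond to the hyperplanes of $\mathbb C^m$, which form a compact connected real analytic manifold $\mathcal H$ of dimension $2d$. For an orthonormal basis $U\in\mathbb C^{m\times d}$ of a hyperplane, put $t=U^He_m$ and $C_U=U^HCU$. Then $\eta=\|t\|$ and $p_0(s)=s\,\pi(s)$, where
$$
\pi(s)=s\det C_U(s)-(w_0+sw_1)^TU\operatorname{adj}(C_U(s))\,t . \tag{4.5}
$$
The numbers $a_1,\dots,a_m$ are the coefficients of $\pi$ modulo $s^m$.

*Step 1: the estimate for small $t$.* By the polar decomposition, we may choose the basis in the form
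$$
U=\begin{bmatrix}(I-tt^H)^{1/2}\\ t^H\end{bmatrix}.
$$
Then $C_U=H+e_1t^H+te_1^T+O(\|t\|^2)$. Let $g(s)=\operatorname{adj}(H(s))e_1$. The factorization of $H$ gives
$$
g_j(s)=s^{j-1}\big(1+s^2+\dots+s^{2(d-j)}\big).
$$
At $w=(e_1,0)$, formula (4.5) becomes
$$
\pi(s)=s^{2m-1}+s\,t^Hg(s)+(s-1)\,g(s)^Tt+O(\|t\|^2).
$$
The first term vanishes modulo $s^m$. If $t_j$ is the first nonzero entry of $t$, the coefficient of $s^{j-1}$ in the next two terms is $-t_j$. So the real derivative of $t\mapsto(a_1,\dots,a_m)$ at $t=0$ is injective. After shrinking $\Omega$, it is injective for every $w\in\Omega$. For each such $w$, (4.4) therefore holds when $\|t\|$ is small.

*Step 2: the dependence on $w$ for a fixed hyperplane with $t\ne0$.* Write $C_U(s)=s^2I+sD_U+K_U$, and put
$$
A=\begin{bmatrix}-D_U&-K_U\\ I&0\end{bmatrix},\qquad b=\begin{bmatrix}t\\0\end{bmatrix},\qquad \ell^T=[w_1^TU,\ w_0^TU].
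$$
Then (4.5) reads
$$
\pi(s)=\det(sI-A)\,\big(s-\ell^T(sI-A)^{-1}b\big).
$$
Let $r$ be the dimension of the Krylov space $\mathcal K=\operatorname{span}\{b,Ab,A^2b,\dots\}$. Factor $\det(sI-A)=\chi(s)\omega(s)$, where $\omega$ is the characteristic polynomial of $A|_{\mathcal K}$. Then $\ell^T(sI-A)^{-1}b=v(s)/\omega(s)$ with $\deg v<r$, and
$$
\pi=\chi\cdot(s\omega-v). \tag{4.6}
$$
The map $w\mapsto\ell$ is onto, and the map $\ell\mapsto(\ell^TA^jb)_{j\ge0}$ has rank $r$. Hence $w\mapsto v$ is a linear map onto the polynomials of degree less than $r$.

A root $s_0$ of $\chi$ is an eigenvalue of $A$ with a left eigenvector orthogonal to $\mathcal K$. The first block $y$ of that eigenvector satisfies
$$
y\ne0,\qquad y^HC_U(s_0)=0,\qquad y^Ht=0. \tag{4.7}
$$
Suppose that $s_0=0$. Then $u=Uy$ has $u_m=0$ and $u^HC(0)u=0$, so it is a nonzero multiple of $e_1$. Since $e_1^TC(0)=e_m^T$, the equation $u^HC(0)U=0$ gives $t=0$, which is excluded. Thus $\chi(0)\ne0$.

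By (4.6), the equations $a_1=\dots=a_m=0$ are now equivalent to
$$
v\equiv s\omega\pmod{s^m}. \tag{4.8}
$$
There are three cases.

- If $r\le m-2$, then $s\omega-v$ is monic of degree less than $m$, so (4.8) has no solution.
- If $r=m-1$, the solutions $w$, if any, form an affine space of real dimension $4m-2(m-1)$.
- If $r\ge m$, they form an affine space of real dimension $4m-2m$.

*Step 3: a dimension count.* There is a hyperplane with $r\ge m$. To see this, take $U=[e_m,e_1,\dots,e_{d-1}]$. Then $t=e_1$, and $C_U(s)$ is tridiagonal with off-diagonal entries $1,-s,\dots,-s$; it is a scalar if $d=1$. For $s_0\ne0$, the three-term recurrence shows that (4.7) has no solution. Hence $\chi$ has no roots, and $r=2d\ge m$.

The condition $r\le m-1$ is given locally by the vanishing of minors of a Krylov matrix. It therefore defines a proper real analytic subset of the connected manifold $\mathcal H$, of dimension at most $2d-1$.

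Represent hyperplanes by their orthogonal projectors, and let $Z$ be the set of pairs (hyperplane, $w$) with $t\ne0$ and $a_1=\dots=a_m=0$. This set and its parts with fixed $r$ are semialgebraic. We use two standard facts about semialgebraic sets [2, Sections 2.8 and 9.3]. A projection does not increase dimension. If a projection has an image of dimension at most $i$ and fibers of dimension at most $j$, then the set has dimension at most $i+j$. By Step 2,
$$
\dim Z\le\max\{(2d-1)+4m-2(m-1),\ \ 2d+4m-2m\}=4m-1 .
$$
The projection of $Z$ to the $w$-space $\mathbb R^{4m}$ thus has measure zero.

Choose $w\in\Omega$ outside this projection. Then $\max_{j\le m}|a_j|$ is positive whenever $t\ne0$, so it has a positive minimum on each nonempty compact set $\{\|t\|\ge t_0\}$ with $t_0>0$. Together with Step 1 and $\eta\le1$, this proves (4.4). ∎

**Theorem 4.2.** *For every $m\ge2$ there is a QEP of size $n=m+1$, with $M=I$ and a simple eigenvalue $\lambda$, such that on $m$-dimensional subspaces $\phi$ has worst-case order $1/m$, while $|\delta|$ and $\psi$ have worst-case order $1/(2m)$. Along one family of subspaces, the refined vectors of all $2m$ Ritz values have errors $\gtrsim\varepsilon^{1/(2m)}$.*

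*Proof.* Take (4.3) with $w$ as in Lemma 4.1. Lemma 2.1, estimate (4.4) and $\eta\le1$ give
$$
(\eta|\delta|)^m\le\eta|\delta|^m\lesssim\varepsilon,\qquad |\delta|^{2m}\lesssim\varepsilon .
$$
By (2.5) and Lemma 3.1, $\phi\lesssim\varepsilon^{1/m}$ and $\psi\lesssim\varepsilon^{1/(2m)}$ on all subspaces.

For $\mathcal S_0=c^\perp$ we have $\eta=0$, $\rho=1$, $\sigma\ge\gamma>0$ and
$$
p_0(s)=s^2\det H(s)=s^{2m}.
$$
Lemma 3.2 with $k=2m$ gives a family that attains all three orders. Along it every Ritz value tends to $\lambda$, because $p\to p_0$, and lies at distance at least $|\delta|$ from $\lambda$. The last assertion now follows from Lemma 3.1. ∎

The theorem is extremal in two respects. By (1.2), the refined vector cannot have a lower order than $1/(2m)$. By Theorem 3.1, the Ritz vector cannot have more than twice the order of the refined vector.

So far the QEP has been fixed while $\varepsilon\to0$. Our last construction shows that refinement can destroy all accuracy at an exponentially small angle, even though the eigenpair is well conditioned and $x^Hc\ne0$.

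**Theorem 4.3.** *Let $n>m\ge2$ and $\alpha=3^{1-2m}$. Define a QEP with $M=I$ by its columns:*
$$
\mathcal Q(\lambda+s)e_j=
\begin{cases}
(s-\tfrac14)(se_1-\alpha e_m)+8s\,e_{m+1},& j=1,\\
s^2e_j-e_{j-1},& 2\le j\le m+1,\\
(s^2+1)e_j,& j>m+1.
\end{cases}
$$
*Let $\mathcal S=\operatorname{span}\{e_1,\dots,e_m\}$. Then the following hold.*

1. *The eigenvalue $\lambda$ is simple, and all other eigenvalues are at distance at least $1$ from it. The nonzero singular values of $T$ lie in $[1,1.01]$. Moreover $\|B\|<8.01$, and a unit left eigenvector $y$ satisfies $|y^HBx|>7.99$.*
2. *The Ritz vector is the best approximation to $x$ from $\mathcal S$, with $\phi=\varepsilon<9^{-m}$.*
3. *The refined Ritz vector is orthogonal to $x$. The refined vector of every other Ritz value makes an angle greater than $\pi/3$ with $x$.*

*Proof.* The nonzero rows of $T$ are mutually orthogonal and have norms $1$ or $(1+\alpha^2/16)^{1/2}$. Its only zero row is row $m+1$. Hence
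$$
y=e_{m+1},\qquad x=\cos\theta\,\big(e_1+\tfrac{\alpha}{4}e_{m+1}\big),\qquad \tan\theta=\tfrac\alpha4<9^{-m}.
$$
The only nonzero column of $B$ is $Be_1=-\tfrac14e_1-\alpha e_m+8e_{m+1}$, so $y^HBx=8\cos\theta$. Since $\alpha\le1/27$, the numerical bounds in part 1 follow.

The leading $m\times m$ block of the pencil has determinant
$$
p(s)=(s-\tfrac14)(s^{2m-1}-\alpha),
$$
and expansion along row $m+1$ gives
$$
\det\mathcal Q(\lambda+s)=s\,\big(8+s\,p(s)\big)\,(s^2+1)^{n-m-1}.
$$
Since $|s\,p(s)|<8$ for $|s|\le1$, part 1 is proved.

The roots of $p$ are $1/4$ and $2m-1$ points on the circle $|s|=1/3$. The nearest Ritz value is therefore $\mu=\lambda+1/4$, and it is simple. Since $\mathcal Q(\mu)e_1=2e_{m+1}\perp\mathcal S$, its Ritz vector is $e_1$. This is the normalized projection of $x$ onto $\mathcal S$, which proves part 2.

Write $z\in\mathcal S$ as $z_1e_1+z'$ with $z'\in\operatorname{span}\{e_2,\dots,e_m\}$. Since $\mathcal Q(\mu)z'\in\mathcal S$,
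$$
\|\mathcal Q(\mu)z\|^2=4|z_1|^2+\|\mathcal Q(\mu)z'\|^2 .
$$
Also $\|\mathcal Q(\mu)e_2\|^2=1+1/256<4$. Every unit minimizer thus has $z_1=0$ and is orthogonal to $x$.

Finally, let $|s|=1/3$, and let $z$ be a refined vector for $\lambda+s$. Entry $m+1$ of its residual is $8sz_1$, so
$$
\tfrac83|z_1|\le\|\mathcal Q(\lambda+s)z\|\le\|\mathcal Q(\lambda+s)e_2\|=\tfrac{\sqrt{82}}9 .
$$
Hence $|x^Hz|\le|z_1|<1/2$. ∎

The subspace in Theorem 4.3 is a second-order Krylov subspace in the sense of [1]. Take $\lambda=0$, and define
$$
r_0=e_m,\qquad r_1=-Dr_0,\qquad r_j=-Dr_{j-1}-Kr_{j-2}.
$$
Then $r_0,\dots,r_{2m-2}$ are $e_m,0,e_{m-1},0,\dots,e_1$, and they span $\mathcal S$. The theorem is consistent with (1.2), because $\varepsilon^{1/(2m)}\to1/3$ as $m\to\infty$.

## 5 Conclusions

For a simple eigenvalue of a QEP with $M=M^H>0$, the order $1/(2m)$ obtained in [5] cannot be improved, either for the Ritz value or for the refined Ritz vector. It is attained by a QEP of size $m+1$ whose Ritz vector converges with twice that order on all $m$-dimensional subspaces. Refinement removes the possible non-convergence of the Ritz vector, but it can cost a square root of accuracy. Theorems 2.1 and 3.1 identify the eigenpairs for which each of these two effects can occur.

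The reversal with orders $1/2$ and $1/4$ holds for all $n>m\ge2$. We do not know whether the extremal pair $1/m$ and $1/(2m)$ can occur when $m\ge3$ and $n>m+1$.
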